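# Information Inequalities Determine the Evidence Available to Conformal Selection in Nested and Crossed Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Candidates in a screening stream are often grouped by several nested or crossed factors, and only an irregular subset of the factor combinations is measured. We determine how much distribution-free evidence such a calibration set can supply, for any number of factors and any fixed design. We first develop *Online Multifactor Selection* (OMS), which normalizes a pooled rank by a combinatorial effective sample size. OMS controls the false discovery rate in finite samples and requires no symmetry of the design. The effective size is defined through information inequalities. With Shannon's inequalities, it matches the largest attainable e-value up to a constant for every design with at most three factors and for hierarchies of any fixed depth. For any number of factors, a finite list of inequalities attains the optimal exponent to any prescribed accuracy. Conversely, every balanced information inequality is a statement about the evidence in an explicit family of designs. From four factors onward, therefore, non-Shannon inequalities give polynomially more evidence and no finite list is exact. When the number of factors is part of the input, it is undecidable whether the optimal exponent equals a given integer.

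## 1 Introduction

A screening program uses past measurements to choose among arriving candidates whose outcomes are still unknown. These measurements are usually grouped in more than one way:

- In *drug screening*, a measurement involves a compound, a target and an assay.
- In *multi-center studies*, visits are nested in patients and patients in hospitals, while raters work across hospitals.
- In *model evaluation*, each score belongs to a prompt, a model and an annotator.

Most combinations are never measured, and group sizes vary widely. We ask how many independent observations such a calibration set is worth. This number limits the evidence that a candidate can receive, and hence how rare the signals can be before selection becomes impossible.

Conformal selection (Jin and Candès, 2023) controls the false discovery rate (FDR) for exchangeable data, and Liu et al. (2026) gave an online version. For hierarchical data, Dunn et al. (2023), Lee et al. (2023) and Mallick et al. (2026) construct prediction sets, and Lee and Ren (2025) construct e-values for selection. Our starting point is the work of Sun et al. (2026) on hierarchical streams. They average a within-group and a between-group e-value and apply the online e-BH procedure of Fischer et al. (2026). Their model has one grouping factor, although their drug–target application has two.

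Less is known for several factors. Dobriban and Yu (2025) treat data with a group symmetry. For exchangeable matrices, Shao and Zhang (2023) and Du et al. (2025) calibrate within rows, and Lunde et al. (2026) study prediction for sampled entries. Guo et al. (2026) give permutation tests under multiway clustering. An irregular fixed design, however, may have no symmetry that moves the candidate to another unit. To our knowledge, neither an optimal construction nor a matching limit is available for general nested and crossed designs.

In this paper we give both. The largest attainable e-value is, up to a constant, the reciprocal of the worst-case probability that the candidate scores below all its references. We bound this probability by an effective sample size, computed from the design and a finite list of information inequalities. This yields Online Multifactor Selection (OMS). We then prove that the effective size is sharp, and that information inequalities cannot be avoided. In particular, we exhibit collections of ordinary hierarchical samples, each worth $N$ observations, that are jointly worth polynomially more than $N$ exactly when their log group sizes violate an information inequality. The constants in our bounds are large, and the contribution is theoretical.

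The proofs draw on ideas from other fields. The second-moment argument uses spread measures, as in threshold theory (Talagrand, 2010; Frankston et al., 2021). Applying entropy inequalities to individual points is in the spirit of Hammer et al. (2000), and the extremal sets are the type classes used by Chan and Yeung (2002). Bounds on database joins show a similar contrast between Shannon and non-Shannon inequalities (Gogacz and Toruńczyk, 2017; Abo Khamis et al., 2017).

Section 2 states the problem and assumptions. Section 3 develops OMS and its optimality theory. Section 4 treats regular designs and streams of new levels, and Section 5 discusses limitations. The appendices contain the proofs.

## 2 Problem Setup

Units $i\le0$ form a finite calibration sample, and candidates $t=1,\dots,T$ arrive in sequence. Unit $i$ has features $X_i$, a response $Y_i$ and a label $L_i\in\mathbb N^D$ recording its level for each of $D$ factors. For a fixed threshold function $c$, put $\theta_i=\mathbf 1\{Y_i\ge c(X_i)\}$. A unit is *null* if $\theta_i=0$. Calibration responses are known, and a candidate's response may be released later or never.

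We seek nested selection sets $\mathcal R_t\subseteq[t]$ satisfying
$$
\mathbb E\left[\max_{t\le T}\frac{\sum_{i\in\mathcal R_t}(1-\theta_i)}{|\mathcal R_t|\vee1}\right]\le\alpha. \tag{1}
$$
This implies FDR control at all fixed and data-dependent times. An *e-value* for candidate $t$ is a statistic $E_t\ge0$ with $\mathbb E[(1-\theta_t)E_t]\le1$ under every law allowed below.

### 2.1 Multifactor Streaming Data

Let $\mathcal Z=(Z_{l,j})_{l\in\mathbb N^D,\,j\in\mathbb N}$ be an array of feature–response pairs. The $j$-th unit with label $l$ takes the value $Z_{l,j}$.

**Assumption 1 (Multifactor exchangeability).** The law of $\mathcal Z$ is unchanged by permuting the replicates $j$ within any one cell $l$, and by permuting the levels of any one factor.

**Assumption 2 (Noninformative design).** The labels and release times are independent of $\mathcal Z$.

Assumption 1 allows an arbitrary function of i.i.d. random effects for all factors and all their interactions. A nested factor is represented by using distinct levels under distinct parents. For $D=1$, these are the assumptions of Sun et al. (2026), stated for an infinite population. We condition on the labels and release times throughout.

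## 3 Methodology

Section 3.1 constructs OMS, and Section 3.2 proves its optimality. Section 3.3 shows why information inequalities are needed.

### 3.1 Online Multifactor Selection

Let $V_i=V(X_i)$ for a fixed real-valued score, with small values favoring selection. Fix a candidate $t$ and a *reference set* $H$ of units with known responses, chosen using only the design.

**Rank-based e-values.** Write
$$
M_t(H)=\#\{i\in H:\theta_i=0,\ V_i\le V_t\}.
$$
Define the *record probability*
$$
\delta(H)=\sup\ \mathbb P\big(\sigma_t<\infty\text{ and }\sigma_t<\sigma_i\text{ for all }i\in H\big),
$$
where the supremum is over $(-\infty,\infty]$-valued arrays $\sigma$ satisfying Assumption 1. It depends only on the labels.

**Theorem 3.1 (Rank validity).** *For every integer $r\ge1$, the statistic $(1-1/r)^{M_t(H)}/\{r\delta(H)\}$ is an e-value, with $0^0=1$. In particular,*
$$
\mathbb P\{\theta_t=0,\ M_t(H)<r\}\le e\,r\,\delta(H). \tag{2}
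$$

The main task is to evaluate $\delta(H)$.

**Profiles and witnesses.** For $J\subseteq[D]$, the *class* $H_J$ consists of the references whose labels agree with $L_t$ on exactly the factors in $J$. For $S\supsetneq J$, an *$S$-cluster* of $H_J$ is a maximal subset whose labels agree on $S$.

- A *profile* is a nonincreasing function $g$ from the subsets of $[D]$ to the nonnegative integers.
- A *$g$-packing* of $H_J$ is a subset with at most $2^{g(S)}$ units in each $S$-cluster, for every $S\supsetneq J$.
- A *witness* for $g$ is a $g$-packing of some class $H_J$ with at least $2^{g(J)}$ units.

To interpret these definitions, imagine a rare kind of null with an excellent score. Let $2^{-g(S)}$ be the chance that a unit is of this kind when it shares the factors $S$ with one that is. If the candidate is of this kind, a witness is large and dispersed enough to have a fair chance of containing another.

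**Effective sample size.** Entropy constrains the profiles that can occur. An *entropy function* is a map $S\mapsto\operatorname{Ent}(\xi_S)$, where $(\xi_1,\dots,\xi_D)$ is a random vector with finite range. All logarithms have base two.

A *balanced information inequality* is a nonzero linear functional $\ell(g)=\sum_{S\subseteq[D]}a_Sg(S)$ that is nonnegative on entropy functions and vanishes on all affine functions $S\mapsto c_0+\sum_{d\in S}c_d$. Since $\sum_Sa_S=0$, we can write $\|\ell\|=\sum_Sa_S^+=\sum_Sa_S^-$. The Shannon list, denoted $\mathrm{Sh}$, consists of the nontrivial inequalities
$$
g(S)+g(S')-g(S\cup S')-g(S\cap S')\ge0.
$$

Throughout, $\mathcal I$ is a finite list of balanced information inequalities containing $\mathrm{Sh}$. A profile is *$\mathcal I$-admissible* if it satisfies them all. The *effective sample size* is
$$
N_{\mathcal I}(H)=\min\big\{2^{g(\varnothing)}:\ g\text{ is }\mathcal I\text{-admissible and has no witness in }H\big\}. \tag{3}
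$$
It is finite, because a large constant profile has no witness. Enlarging $\mathcal I$ can only increase it.

**Theorem 3.2 (Validity of the effective size).** *There is a constant $C_{\mathcal I}$, depending only on $D$ and $\mathcal I$, such that every design satisfies*
$$
\delta(H)\le C_{\mathcal I}/N_{\mathcal I}(H).
$$

The constant is given in (A.4). A small part of $H$ already carries its effective size, and this part can be found quickly.

**Proposition 3.3 (Sparse reference sets).** *Fix an integer $s\ge1$. For each admissible profile $g$ with $g(\varnothing)<s$, build a $g$-packing of each class $H_J$ greedily, stopping at $2^{g(J)}$ units. If every such profile obtains a witness, let $H'$ be the union of one witness per profile. Then*
$$
N_{\mathcal I}(H')\ge2^s,\qquad |H'|\le2^ss^{2^D}.
$$
*The construction makes at most $s^{2^D}$ passes through $H$. It succeeds whenever $2^{s+(D+1)^2}\le N_{\mathcal I}(H)$.*

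**Applying online e-BH.** Using only the design, choose a reference set $H^{(t)}$, a positive number $N_t\le N_{\mathcal I}(H^{(t)})$ and an integer $r_t\ge1$. Set
$$
E_t=\frac{N_t}{C_{\mathcal I}\,r_t}\left(1-\frac1{r_t}\right)^{M_t(H^{(t)})}. \tag{4}
$$
Fix weights $\gamma_i\ge0$ with $\sum_i\gamma_i\le1$. Online e-BH (Wang and Ramdas, 2022; Fischer et al., 2026) reports
$$
\mathcal R_t=\{i\le t:\alpha\gamma_ik_tE_i\ge1\},\qquad
k_t=\max\big\{k\ge0:\#\{i\le t:\alpha\gamma_ikE_i\ge1\}\ge k\big\}. \tag{5}
$$

**Theorem 3.4.** *Under Assumptions 1 and 2, the sets (5) are nested and satisfy (1).*

> **Algorithm 1: Online Multifactor Selection (OMS)**
>
> **Require:** score $V$, list $\mathcal I$, level $\alpha$, weights $\gamma_t$, rank scales $r_t$, caps $\bar s_t$.
>
> For $t=1,\dots,T$:
> 1. Observe $(X_t,L_t)$ and divide the units with known responses into classes.
> 2. Find the largest $s\le\bar s_t$ for which the construction in Proposition 3.3 succeeds. Set $H^{(t)}=H'$ and $N_t=2^s$. If none succeeds, set $H^{(t)}=\varnothing$ and $N_t=1$.
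> 3. Compute $E_t$ by (4) and report $\mathcal R_t$ by (5).
>
> **Ensure:** nested sets $\mathcal R_1,\dots,\mathcal R_T$.

**Remark 3.5 (Power).** Suppose $\mathbb P(\theta_i=0,V_i\le v\mid X_t,Y_t)\le q$ for all references. With $r_t=1$, a candidate with $V_t\le v$ receives the e-value $2^s/C_{\mathcal I}$ with conditional probability at least $1-q2^ss^{2^D}$, by a union bound. With a suitable cap, OMS thus delivers evidence $\min\{N_{\mathcal I}(H),1/q\}$ up to logarithmic factors. The value $1/q$ is that of the oracle e-value $\mathbf 1\{V_t\le v\}/q$ for i.i.d. data.

**Remark 3.6 (Two examples).** Let $D=1$, with $m$ references in the candidate's group and $n_k$ in the other groups. Then (3) is within a factor of four of $m+1+\sum_k\min(n_k,m+1)$. For $K$ equal groups this has order $Km$, whereas the averaged e-value of Sun et al. (2026) is at most $\max(m+1,K)$.

Now let $D=2$, with both of the candidate's levels new. For each factor $d$, take $K$ groups of $K$ units that share only factor $d$. Each sample alone has effective size of order $K$. A witness-free profile with $2^{g(\varnothing)}\le K^2$ must satisfy $K2^{g(\{d\})}<2^{g(\varnothing)}$ for $d=1,2$. This contradicts Shannon's inequality, which gives $g(\{1\})+g(\{2\})\ge g(\varnothing)$. Together, the two samples have effective size greater than $K^2$.

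### 3.2 Optimality of the Effective Sample Size

We now compare OMS with every valid construction, whether or not it uses ranks.

**Theorem 3.7 (Optimality).** *Fix $D$.*

*(a) Let $E_t$ be any e-value computed from $(X_i,Y_i)_{i\in H}$, $X_t$ and independent randomness. Let $P$ be any law of $(X,Y)$ and $Q$ any law of $X$. If the references are i.i.d. from $P$ and $X_t\sim Q$ independently, then*
$$
\mathbb E_{P,Q}[E_t]\le 2C_D/\delta(H),
$$
*where $C_D$ depends only on $D$.*

*(b) Suppose that $D\le3$, or that the sets $J$ with $H_J\ne\varnothing$ form a chain under inclusion. Then, for a constant $C$ depending only on $D$,*
$$
N_{\mathrm{Sh}}(H)/C\le1/\delta(H)\le C\,N_{\mathrm{Sh}}(H).
$$

*(c) For every $\varepsilon>0$ there are a finite list $\mathcal I$ and a constant $C$, depending only on $D$ and $\varepsilon$, such that every design satisfies*
$$
N_{\mathcal I}(H)/C\le1/\delta(H)\le C\,N_{\mathcal I}(H)^{1+\varepsilon}.
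$$

Part (a) applies even when $Q$ is perfectly separated from the null features. In that case Theorem 3.1, with $r=1$ and a separating score, attains $1/\delta(H)$. Thus $1/\delta(H)$ is the evidence that the design can supply, up to a constant.

The chain condition in (b) holds for every purely nested design. It also holds for arbitrary crossed calibration data when all of the candidate's levels are new.

### 3.3 The Need for Information Inequalities

Given a profile $g$ and a power of two $n\ge2$, let $H(g,n)$ be the union of the following samples:

- $n^{g(\varnothing)}$ units that share no level with any other unit;
- for each nonempty $S\subseteq[D]$, a two-level hierarchical sample whose groups consist of units agreeing exactly on $S$. The candidate's own group has $n^{g(S)}$ references. There are $n^{g(\varnothing)-g(S)}$ other groups, each of size $n^{g(S)+1}$.

All levels that are not required to coincide are distinct. By the formula in Remark 3.6, each sample alone is worth about $n^{g(\varnothing)}$ observations.

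**Theorem 3.8 (Combining hierarchical samples).** *Let $H=H(g,n)$.*

*(a) If $g$ is $\mathcal I$-admissible, then $n^{g(\varnothing)}\le N_{\mathcal I}(H)\le2^{(D+1)^2}n^{g(\varnothing)}$.*

*(b) If $\ell(g)<0$ for some $\ell\in\mathcal I$, then $N_{\mathcal I}(H)\ge n^{g(\varnothing)+\eta}$, where $\eta=\min\{1,|\ell(g)|/\|\ell\|\}$.*

*(c) As $n\to\infty$, we have $1/\delta(H)=n^{g(\varnothing)+o(1)}$ if and only if $g$ satisfies every balanced information inequality.*

Known results about entropy now become results about conformal selection.

**Corollary 3.9.**

*(a) For $D=4$, there are designs with $N_{\mathrm{Sh}}\asymp n^4$ whose effective size rises to at least $n^{4+1/11}$ when the Zhang–Yeung inequality is added to the list.*

*(b) For $D\ge4$ and every finite list $\mathcal I$, there are $\eta>0$ and designs with $N_{\mathcal I}\to\infty$ and $1/\delta\ge N_{\mathcal I}^{1+\eta}$.*

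*(c) No algorithm decides, given $D$ and a profile $g$, whether $1/\delta(H(g,n))=n^{g(\varnothing)+o(1)}$.*

Part (b) shows that $\varepsilon$ cannot be removed from Theorem 3.7(c). Part (c) relies on a preprint of Yashfe (2025), which is used nowhere else.

**Remark 3.10 (Three factors).** It is tempting to consider only misleading nulls obtained by restricting each main effect and interaction separately. Their profiles are nonnegative combinations of $1$ and the functions $\mathbf 1\{B\not\subseteq S\}$. For $D=3$ these obey the extra constraint $\sum_S(-1)^{|S|}g(S)\ge0$, which is not an information inequality.

The Shannon-admissible profile with values $2,2,1,0$ for $|S|=0,1,2,3$ violates this constraint. Imposing it would assign $H(g,n)$ a size of at least $n^{9/4}$, by the calculation in Theorem 3.8(b). The true order is $n^2$. A size based only on such product sets is therefore invalid from three factors onward.

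## 4 Extensions

### 4.1 Selection under Regular Designs

Call $H$ *$\beta$-regular* if, for all $J\subsetneq S$, each $S$-cluster of $H_J$ has at most $\beta(|H_S|+1)$ units. This says that no group is much larger than the corresponding group of the candidate. Complete factorial designs are $1$-regular, but the condition requires no symmetry. For regular designs, the large constant can be moved into a lower-order term.

**Proposition 4.1.** *Let $H$ be $\beta$-regular, with $n=|H_\varnothing|\ge1$. There is $C=C(D,\beta)$ such that $\delta(H)\le C/(|H|+1)$. Moreover, for all integers $1\le b\le r$,*
$$
E_t=\frac{n}{r+Cb^{1/3}r^{2/3}}\,\mathbf 1\{M_t(H_\varnothing)<r,\ M_t(H\setminus H_\varnothing)<b\}
$$
*is an e-value.*

Suppose the data happen to be i.i.d., and put $q=\mathbb P(\theta_i=0,V_i\le v)$. Assume $qn\to\infty$ and $|H\setminus H_\varnothing|=o(n)$. Choose $r\sim qn$ with $(r-qn)/\sqrt{qn}\to\infty$, and choose $b=o(r)$ with $q|H\setminus H_\varnothing|=o(b)$. By the Chebyshev and Markov inequalities, a candidate with $V_t\le v$ then receives $(1-o(1))/q$ with probability tending to one. This is asymptotically the oracle value.

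### 4.2 Selection under New Level Arrivals

The effective size also limits FDR procedures that do not use e-values. Suppose that there is no feedback and that no candidate shares a level with any other unit. All candidates then have the same size $N=N_{\mathrm{Sh}}(H)$, where $H$ is the calibration set.

Take $c=1/2$. Call a law satisfying Assumption 1 *separated with prevalence $\pi$* if $X_i=Y_i\in\{0,1\}$ for all units and the candidates are i.i.d. Bernoulli$(\pi)$.

**Proposition 4.2 (Phase transition).** *Fix $D$ and $\alpha$, and consider any sequence of such designs with $\pi T\to\infty$.*

*(a) If $\pi N\to\infty$, use (4) and (5) with $V(x)=-x$, $H^{(t)}=H$, $N_t=N$, $r_t=1$ and $\gamma_t=1/T$. Uniformly over separated laws, all non-null candidates are selected with probability tending to one.*

*(b) If $\pi N\to0$, there are separated laws under which every procedure with distribution-free FDR control at time $T$ satisfies $\mathbb P(\mathcal R_T\ne\varnothing)\le\alpha+o(1)$.*

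## 5 Discussion

The evidence in a nested or crossed calibration set is determined by the profiles of misleading nulls that it fails to witness. The possible profiles are, asymptotically, those allowed by information inequalities. This gives a finite-sample valid selection procedure for every design, together with a matching limit for every e-value.

Our constants grow rapidly with $D$ and are too large for routine use, so smaller constants are the main practical question. We also assume a fixed score, an infinite exchangeable population and a noninformative design. Scores fitted on units that share levels with the references, and designs that respond to earlier outcomes, are not covered.

## Appendix A: Proofs for OMS

### A.1 Preliminaries

**Finite models.** A *finite model* consists of a product $\Omega=\Omega_1\times\dots\times\Omega_D\times\Omega_*$ of finite sets and a function $\sigma:\Omega\to(-\infty,\infty]$. Each level of factor $d$ draws a uniform point of $\Omega_d$, and each unit draws a uniform point of $\Omega_*$, all independently. Unit $i$ thereby receives a point $\omega_i\in\Omega$ and the score $\sigma(\omega_i)$.

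Finite models satisfy Assumption 1. Conversely, a probability bound for finitely many scores that holds in all finite models holds under Assumption 1. To see this, take $\Omega=[m]^{D+1}$ and let $\sigma$ be the restriction of the given array. Conditional on the array, this is a finite model. The points drawn for the finitely many levels and units are distinct with probability tending to one as $m\to\infty$. Given distinct draws, the scores have their original law, by Assumption 1.

For $A\subseteq\Omega$, write $\operatorname{vol}(A)$ for its uniform probability. With $\omega$ uniform on $\Omega$, put
$$
p_S(x)=\mathbb P(\omega\in A\mid\omega_S=x_S),\qquad S\subseteq[D].
$$
A set of units *misses* $A$ if none of their points lies in $A$. Call a nonempty set $A$ *evasive* if
$$
\mathbb P(H\text{ misses }A\mid\omega_t=x)\ge1/2\qquad\text{for all }x\in A.
$$
Let $a(H)$ be the supremum of the volumes of evasive sets, over all finite $\Omega$.

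**Lemma A.1 (Thinning).** *Multiply each of the $D+1$ coordinate spaces by a set $[k]$ of colors. Let $A^{(k)}$ consist of the points of $A$ with all colors equal to $1$. For every class $J$ and every $x$,*
$$
\mathbb P\{H_J\text{ misses }A^{(k)}\mid\omega_t=(x,\mathbf 1)\}\ge\mathbb P(H_J\text{ misses }A\mid\omega_t=x)^{1/k}.
$$

*Proof.* Call a draw *free* if it is used by $H_J$ but not by the candidate. For a set $F$ of free draws, let $u(F)$ be the conditional probability that $A$ is missed by those units of $H_J$ whose free draws all lie in $F$. The function $u$ is nonincreasing, and the events for disjoint sets $F$ are conditionally independent. If $F_1,\dots,F_k$ are the random color classes, then
$$
\mathbb P(H_J\text{ misses }A\mid\omega_t=x)\le\mathbb E\prod_{c=1}^ku(F_c).
$$

For one free draw at a time, replace membership in exactly one class by independent memberships, each of probability $1/k$. With the other memberships fixed, joining class $c$ multiplies $u(F_c)$ by some $1-z_c\in[0,1]$. Since $1-\sum_cz_c/k\le\prod_c(1-z_c/k)$, no replacement decreases the expectation. The expectation is therefore at most $\{\mathbb Eu(F_1)\}^k$. Finally, $\mathbb Eu(F_1)$ is the left side of the claim. ∎

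**Lemma A.2 (Records and evasive sets).** *In a finite model, let $\varphi(x)$ be the probability of the record event given $\omega_t=x$. For integers $j\ge1$,*
$$
\operatorname{vol}\{\varphi>2^{-j}\}\le(2^{D+1}j)^{D+1}a(H). \tag{A.1}
$$
*Consequently $a(H)/2\le\delta(H)\le C_D\,a(H)$, where $C_D=\sum_{j\ge1}2^{-j}(2^{D+1}j)^{D+1}$.*

*Proof.* Put $A=\{\varphi>2^{-j}\}$, and fix $x\in A$ and a class $J$. Let $x^*$ maximize $\sigma$ among the points of $A$ that agree with $x$ on $J$. If the candidate has point $x^*$ and sets a record, then $H_J$ misses $A$. The conditional law of the points of $H_J$ depends on $\omega_t$ only through its $J$-coordinates. Hence
$$
\mathbb P(H_J\text{ misses }A\mid\omega_t=x)\ge\varphi(x^*)>2^{-j}.
$$

Apply Lemma A.1 with $k=2^{D+1}j$. Each class misses $A^{(k)}$ with conditional probability at least $2^{-j/k}\ge1-2^{-D-1}$. A union bound over the $2^D$ classes shows that $A^{(k)}$ is evasive. Its volume is $\operatorname{vol}(A)/k^{D+1}$, which proves (A.1).

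The upper bound on $\delta$ follows from $\varphi\le\sum_j2^{-j}\mathbf 1\{\varphi>2^{-j}\}$. For the lower bound, take $\sigma=0$ on an evasive set and $\sigma=\infty$ elsewhere. ∎

For $x\in A$, put $g_x(S)=-\log p_S(x)$. A *monotonicity functional* has the form $\ell(g)=g(S)-g(S\cup\{d\})$ with $d\notin S$, and has $\|\ell\|=1$.

**Lemma A.3 (Information inequalities hold at most points).** *Let $\ell$ be a balanced information inequality or a monotonicity functional, and let $z>0$. The points $x\in A$ with $\ell(g_x)<-z\|\ell\|$ form a fraction less than $2^{-z}$ of $A$.*

*Proof.* Suppose they form a fraction $\rho>0$, and let $\xi$ be uniform on them. Let $Q_S$ be the law of $\xi_S$, and let $P_S$ be the $S$-marginal of the uniform law on $A$. Then
$$
P_S(x_S)=\frac{p_S(x)}{\operatorname{vol}(A)\prod_{d\in S}|\Omega_d|},
$$
and therefore
$$
\mathbb E\,g_\xi(S)=\Big[\operatorname{Ent}(\xi_S)-\sum_{d\in S}\log|\Omega_d|-\log\operatorname{vol}(A)\Big]+\mathrm{KL}(Q_S\|P_S).
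$$
The bracket is an entropy function plus an affine function, and it is nonincreasing in $S$. So $\ell$ is nonnegative on it. Since $Q_S\le P_S/\rho$, each divergence lies in $[0,\log(1/\rho)]$. Thus
$$
-z\|\ell\|>\mathbb E\,\ell(g_\xi)\ge-\|\ell\|\log(1/\rho),
$$
which gives $\rho<2^{-z}$. ∎

**An interior profile.** Define
$$
g_0(S)=1+2^D-2^{|S|}=1+\sum_{\varnothing\ne B\subseteq[D]}\mathbf 1\{B\not\subseteq S\}.
$$
Uniform bits conditioned to have even parity on $B$ have entropy function $|S|-1+\mathbf 1\{B\not\subseteq S\}$. Hence every functional $\ell$ in Lemma A.3 is nonnegative on each summand, and it vanishes on constants. The summands and the constants span all set functions, and $\ell\ne0$. Therefore
$$
\ell(g_0)>0. \tag{A.2}
$$

**Lemma A.4 (Covering).** *Let $W$ be an inclusion-maximal $g$-packing of $H_J$ with $|W|<2^{g(J)}$. Then $H_J$ is covered by $W$ together with at most $2^{g(J)-g(S)}$ $S$-clusters for each $S\supsetneq J$.*

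*Proof.* By maximality, each unit outside $W$ lies in some $S$-cluster containing $2^{g(S)}$ members of $W$. For fixed $S$, there are at most $|W|2^{-g(S)}$ such clusters. ∎

### A.2 Proof of Theorem 3.1

Keep each entry of the array independently with probability $1/r$. Set $\sigma_i=V_i$ for kept nulls and $\sigma_i=\infty$ otherwise. This array satisfies Assumption 1, and its record event has probability
$$
\mathbb E\big[(1-\theta_t)\,r^{-1}(1-1/r)^{M_t(H)}\big]\le\delta(H).
$$
Inequality (2) follows from $(1-1/r)^{r-1}\ge1/e$. ∎

### A.3 Proof of Theorem 3.2

Let $\mathcal I^+$ consist of $\mathcal I$ and the monotonicity functionals. Using (A.2), define
$$
z=\log(2|\mathcal I^+|),\qquad
\lambda=\max\left\{2D+3,\ \Big\lceil(z+1)\max_{\ell\in\mathcal I^+}\frac{\|\ell\|}{\ell(g_0)}\Big\rceil\right\}.
$$
We show that every evasive set satisfies
$$
\operatorname{vol}(A)\le2^{1+\lambda2^D}/N_{\mathcal I}(H). \tag{A.3}
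$$
By Lemma A.2, the theorem then holds with
$$
C_{\mathcal I}=2^{1+\lambda2^D}C_D. \tag{A.4}
$$
Suppose that an evasive set $A$ violates (A.3).

*Step 1: assign witnesses to points.* Call $x\in A$ *good* if $\ell(g_x)\ge-z\|\ell\|$ for all $\ell\in\mathcal I^+$. By Lemma A.3, at least half of $A$ is good. For good $x$, set
$$
G_x=\lceil g_x\rceil+\lambda g_0.
$$
Rounding lowers $\ell$ by at most $\|\ell\|$, so $G_x$ is an admissible profile. Also,
$$
2^{G_x(\varnothing)}\le2^{1+\lambda2^D}/\operatorname{vol}(A)<N_{\mathcal I}(H).
$$
Hence $G_x$ has a witness in some class $J=J(x)$. Let $\mu_x$ be the uniform probability on this witness.

The function $g_0$ is at least one and drops by at least one under strict inclusion. So, for each unit $i$ and each $S$-cluster $\Gamma$ of $H_J$ with $S\supsetneq J$,
$$
\mu_x(i)\le2^{-\lambda}p_J(x),\qquad
\mu_x(\Gamma)\le2^{G_x(S)-G_x(J)}\le2^{1-\lambda}\frac{p_J(x)}{p_S(x)}. \tag{A.5}
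$$

*Step 2: choose a fiber.* For some $J$, the good points with $J(x)=J$ form at least a fraction $2^{-D-1}$ of $A$. By averaging over the $J$-coordinates, there is $y\in A$ such that
$$
F=\{x\in A:\ x\text{ is good},\ J(x)=J,\ x_J=y_J\}
$$
satisfies
$$
m:=\mathbb P(\omega\in F\mid\omega_J=y_J)\ge2^{-D-1}p_J(y)>0.
$$
Condition on $\omega_t=y$ from now on, and put
$$
U=\sum_{i\in H_J}\mathbf 1\{\omega_i\in F\}\,\mu_{\omega_i}(i).
$$
Each $\omega_i$ in this sum is uniform on the fiber $\{\omega_J=y_J\}$. Since each $\mu_x$ has total mass one, $\mathbb EU=m$.

*Step 3: bound the second moment.* Distinct units that agree only on $J$ are independent, and these pairs contribute at most $m^2$ to $\mathbb EU^2$. By (A.5), the diagonal contributes at most $2^{-\lambda}p_J(y)m$.

Fix $S\supsetneq J$. Let $\omega,\omega'$ be uniform on the fiber, equal on $S$ and otherwise independent. Pairs of distinct units that agree exactly on $S$ contribute at most
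$$
\begin{aligned}
\mathbb E\Big[\mathbf 1_F(\omega)\mathbf 1_F(\omega')\sum_\Gamma\mu_\omega(\Gamma)\mu_{\omega'}(\Gamma)\Big]
&\le\mathbb E\Big[\mathbf 1_F(\omega)\,p_S(\omega)\max_\Gamma\mu_\omega(\Gamma)\Big]\\
&\le2^{1-\lambda}p_J(y)\,m,
\end{aligned}
$$
where $\Gamma$ ranges over the $S$-clusters of $H_J$. Adding all contributions gives
$$
\mathbb EU^2\le m^2+2^{D+1-\lambda}p_J(y)m\le(1+2^{2D+2-\lambda})m^2\le\tfrac32m^2.
$$
By Cauchy–Schwarz, $\mathbb P(U>0)\ge2/3$. Thus $H$ misses $A$ with conditional probability at most $1/3$, although $y\in A$ and $A$ is evasive. This contradiction proves (A.3). ∎

### A.4 Proof of Proposition 3.3

There are at most $s^{2^D}$ profiles with $g(\varnothing)<s$, and each stored witness has at most $2^s$ units. On success, every admissible one has a witness in $H'$. This proves both bounds.

For the success condition, put $g'(S)=g(S)+(D+1)(D+1-|S|)$. This profile is admissible, and $2^{g'(\varnothing)}<N_{\mathcal I}(H)$. So it has a witness $W'$ in some class $H_J$. If the greedy $g$-packing of that class had fewer than $2^{g(J)}$ units, Lemma A.4 would give
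$$
|W'|\le2^{g(J)}+\sum_{S\supsetneq J}2^{g(J)-g(S)+g'(S)}\le2^D\,2^{g'(J)-D-1}<2^{g'(J)}.
$$
This contradicts the definition of a witness. ∎

### A.5 Proof of Theorem 3.4

Theorems 3.1 and 3.2 show that (4) is an e-value. The rest is the usual e-BH argument. The counts $k_t$ are nondecreasing, so the sets are nested. Each $i\in\mathcal R_t$ satisfies $1/|\mathcal R_t|\le1/k_t\le\alpha\gamma_iE_i$. The maximum in (1) is therefore at most $\alpha\sum_i\gamma_i(1-\theta_i)E_i$, whose mean is at most $\alpha$. ∎

## Appendix B: Proofs for Optimality

### B.1 Uniform Sets

Call a nonempty set $A\subseteq\Omega$ *uniform* if $g_x$ is the same function for all $x\in A$. Call this function its *shape*, and let $\mathcal Q$ be the set of all shapes. Taking coordinatewise products of sets adds their shapes, so $\mathcal Q$ is closed under addition.

The set $\mathcal Q$ contains $0$. It contains the constant $1$, obtained by restricting $\Omega_*$ to one half. It also contains every function $\mathbf 1\{B\not\subseteq S\}$, obtained from a parity constraint on $B$.

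**Lemma B.1.** *Let $g$ be a profile with no witness in $H$. If some $f\in\mathcal Q$ has $\|f-g\|_\infty\le\Delta$, then*
$$
1/\delta(H)\le2/a(H)\le C\,2^{g(\varnothing)+(2D+3)\Delta},
$$
*where $C$ depends only on $D$.*

*Proof.* Put $u=\lceil2\Delta\rceil+2D+1$. The function $f'(S)=f(S)+u(D+1-|S|)$ is the shape of a uniform set $A$. For all $J$ and all $S\supsetneq J$,
$$
f'(J)\ge g(J)+2D+1,\qquad f'(J)-f'(S)\ge g(J)-g(S)+2D+1.
$$

Condition on $\omega_t=x\in A$. A unit of $H_J$ lies in $A$ with probability $2^{-f'(J)}$. An $S$-cluster can meet $A$ only if its common $S$-coordinates lie in the projection of $A$. By uniformity, this has probability $2^{f'(S)-f'(J)}$.

Since $g$ has no witness, Lemma A.4 applies to every class. A union bound over the resulting covers shows that $H$ meets $A$ with probability at most $3^D2^{-2D-1}\le1/2$. So $A$ is evasive. Its volume is $2^{-f'(\varnothing)}$, and $f'(\varnothing)\le g(\varnothing)+\Delta+u(D+1)$. Lemma A.2 completes the proof. ∎

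Define the linear map
$$
\Phi h(S)=h(S)+\sum_{d\notin S}\{h(\{d\})-h(\varnothing)\}-h([D]).
$$
It vanishes on affine functions, and $\Phi h-h$ is always affine.

**Lemma B.2.** *Let $g$ be a nonnegative, nonincreasing real set function satisfying every balanced information inequality. Then $g$ lies in the closed convex cone generated by $\mathcal Q$.*

*Proof.* Denote this cone by $\mathcal K$. First let $h$ be the entropy function of a vector $\xi$ with rational probabilities. For suitable $n$, let $A$ be the set of length-$n$ sequences whose empirical law is the law of $\xi$. Regard $A$ as a subset of the product of its $D$ coordinate projections, with $\Omega_*$ a single point.

Permutations of the $n$ positions act transitively on $A$ and preserve this product, so $A$ is uniform. Its projection $A_S$ is the type class of $\xi_S$, and Stirling's formula gives $\log|A_S|=nh(S)+o(n)$. On $A$ we have
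$$
p_S=\frac{|A|}{|A_S|\prod_{d\notin S}|A_{\{d\}}|}.
$$
The shape of $A$ is therefore $n\Phi h+o(n)$. By continuity, $\Phi h\in\mathcal K$ for every entropy function $h$.

Next, $g$ lies in the closed convex cone generated by the entropy functions and the affine functions. Otherwise a separating functional would be a balanced information inequality violated by $g$. Applying $\Phi$ gives $\Phi g\in\mathcal K$. Finally,
$$
g(S)=\Phi g(S)+\sum_d\{g(\varnothing)-g(\{d\})\}\mathbf 1\{d\notin S\}+g([D]).
$$
All the added coefficients are nonnegative, so $g\in\mathcal K$. ∎

### B.2 Proof of Theorem 3.7

**(a)** Take an evasive set $A$, and generate the data independently given the points $\omega_i$. If $\omega_i\in A$, draw $X_i\sim Q$ and set $Y_i=c(X_i)-1$. Otherwise draw $(X_i,Y_i)\sim P$. This law satisfies Assumption 1.

With probability at least $\operatorname{vol}(A)/2$, the candidate lies in $A$ and $H$ misses $A$. Given this event, the candidate is null and the inputs of $E_t$ have the law in the statement. Hence $1\ge\operatorname{vol}(A)\,\mathbb E_{P,Q}[E_t]/2$. Take the supremum over $A$ and apply Lemma A.2.

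In (b) and (c), the lower bounds are Theorem 3.2. For the upper bounds, let $g$ attain the minimum in (3).

**(b)** In the chain case, order the factors so that every nonempty class is indexed by an initial segment $[j]$, with $[0]=\varnothing$. Put
$$
f(S)=g(\varnothing)+\sum_{d\in S}\{g([d])-g([d-1])\}.
$$
Shannon's inequalities give $f\le g$, with equality on initial segments. The function $f$ is a nonnegative integer combination of $1$ and the functions $\mathbf 1\{d\notin S\}$. So it is a profile and lies in $\mathcal Q$. A witness for $f$ would be a witness for $g$. Lemma B.1 therefore applies to $f$ with $\Delta=0$.

For $D\le3$, expand
$$
g(S)=g([D])+\sum_{B\ne\varnothing}c_B\mathbf 1\{B\not\subseteq S\},
$$
where the $c_B$ are integers by Möbius inversion. Monotonicity gives $c_B\ge0$ for singletons. Shannon's inequalities give $c_B\ge0$ for pairs and, when $D=3$, also $c_B+c_{[3]}\ge0$ for pairs.

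If all coefficients are nonnegative, then $g\in\mathcal Q$. Otherwise $D=3$ and $c_{[3]}<0$. The uniform set $\{000,111\}\subseteq\{0,1\}^3$ has shape $2,2,1,0$ for $|S|=0,1,2,3$. Its coefficients are $1$ on pairs, $-1$ on $[3]$ and $0$ elsewhere. Subtracting $|c_{[3]}|$ copies of this shape from $g$ leaves nonnegative coefficients. So again $g\in\mathcal Q$, and Lemma B.1 applies with $\Delta=0$.

**(c)** Put $\varepsilon'=\varepsilon/(2D+3)$. Let $\mathcal B_{\mathcal I}$ be the compact set of nonnegative, nonincreasing real set functions that satisfy $\mathcal I$ and equal $1$ at $\varnothing$. Let $\mathcal B$ be the intersection of these sets over all finite lists.

By Lemma B.2 and compactness, there is a finite set $\mathcal Q_0\subseteq\mathcal Q$ such that the open $\varepsilon'$-neighborhood of its conic hull contains $\mathcal B$. By compactness again, this neighborhood contains $\mathcal B_{\mathcal I}$ for some finite $\mathcal I$. Neither choice depends on the design.

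Every $\mathcal I$-admissible profile $g$ is then within $\varepsilon'g(\varnothing)$ of a nonnegative combination of $\mathcal Q_0$. Rounding its coefficients down gives $f\in\mathcal Q$ with $\|f-g\|_\infty\le\varepsilon'g(\varnothing)+C'$, where $C'$ depends only on $\mathcal Q_0$. Lemma B.1 yields $1/\delta(H)\le C\,2^{(1+\varepsilon)g(\varnothing)}$. ∎

### B.3 Proof of Theorem 3.8

Let $G$ be any profile with no witness in $H(g,n)$. The unrelated units form a $G$-packing of $H_\varnothing$. For $S\ne\varnothing$, the candidate's own group in sample $S$ is a $G$-packing of $H_S$. Therefore
$$
2^{G(S)}>n^{g(S)}\qquad\text{for all }S. \tag{B.1}
$$

**(a)** The lower bound follows from (B.1). For the upper bound, put $\Lambda=2^{D+1}$ and define an admissible profile by $2^{G(S)}=n^{g(S)}\Lambda^{D+1-|S|}$. Each class $H_J$ with $J\ne\varnothing$ is too small to contain a witness. A $G$-packing of $H_\varnothing$ has size at most
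$$
n^{g(\varnothing)}+\sum_{S\ne\varnothing}n^{g(\varnothing)-g(S)}2^{G(S)}\le2^D\Lambda^Dn^{g(\varnothing)}<2^{G(\varnothing)}.
$$
So $G$ has no witness.

**(b)** Let $G$ attain the minimum in (3), and write $2^{G(\varnothing)}=\rho\,n^{g(\varnothing)}$. If $\rho>n$, the claim holds, so assume $\rho\le n$.

For $S\ne\varnothing$, take $\min\{2^{G(S)},n^{g(S)+1}\}$ units from each of the other groups in sample $S$. Because $G$ is nonincreasing, they form a $G$-packing of $H_\varnothing$. Its size must be less than $\rho\,n^{g(\varnothing)}$, which forces $2^{G(S)}<\rho\,n^{g(S)}$. Together with (B.1), this gives
$$
0\le G(S)-g(S)\log n\le\log\rho\qquad\text{for all }S.
$$
Hence $0\le\ell(G)\le\ell(g)\log n+\|\ell\|\log\rho$, so $\rho\ge n^{|\ell(g)|/\|\ell\|}$.

**(c)** If $g$ satisfies every balanced information inequality, combine (a) with Theorem 3.7(c) for each $\varepsilon$. Otherwise, add a violated inequality to the list and combine (b) with Theorem 3.2. ∎

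### B.4 Proof of Corollary 3.9

**(a)** Zhang and Yeung (1998) proved that any four discrete random variables satisfy
$$
I(1;2)+I(1;34)+3I(3;4\mid1)+I(3;4\mid2)-2I(3;4)\ge0.
$$
Writing $g_{13}$ for $g(\{1,3\})$ and so on, this is the balanced inequality
$$
\ell(g)=3(g_{13}+g_{14}+g_{34})+g_{23}+g_{24}-g_1-2g_3-2g_4-g_{12}-4g_{134}-g_{234},
$$
with $\|\ell\|=11$. Let $g$ equal $4$ on $\varnothing$, on singletons and on $\{1,2\}$. Let it equal $3$ on the other pairs, $2$ on triples and $0$ on $[4]$. This profile is submodular, and $\ell(g)=33-34=-1$. Apply Theorem 3.8(a) with $\mathrm{Sh}$, and Theorem 3.8(b) with $\mathrm{Sh}\cup\{\ell\}$.

For the remaining parts, let $\overline{\Gamma_D^*}$ denote the closure of the set of entropy functions, which is a convex cone. A *polymatroid* is a nondecreasing submodular function that vanishes at $\varnothing$. We use three results:

1. Every linear information inequality is the sum of a balanced one (possibly zero) and a nonnegative combination of the functionals $h([D])-h([D]\setminus\{d\})$ (Chan, 2003).
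2. The cone $\overline{\Gamma_D^*}$ is not polyhedral for $D\ge4$ (Matúš, 2007).
3. Membership of an integer vector in $\overline{\Gamma_D^*}$ is undecidable when $D$ is part of the input (Yashfe, 2025).

For a polymatroid $h$, the function $\Phi h$ is nonnegative and nonincreasing, and it differs from $h$ by an affine function. By the first result,
$$
h\in\overline{\Gamma_D^*}\iff\Phi h\text{ satisfies every balanced information inequality}. \tag{B.2}
$$

**(b)** Suppose every $\mathcal I$-admissible profile satisfied all balanced inequalities. Then so would every nonnegative, nonincreasing real function satisfying $\mathcal I$. Indeed, by (A.2) we can add a small multiple of $g_0$, approximate by rationals and rescale to integers.

By (B.2), $\overline{\Gamma_D^*}$ would then be the polyhedral cone of polymatroids satisfying $\mathcal I$. This contradicts the second result. So some admissible profile violates a balanced inequality. Parts (a) and (b) of Theorem 3.8, with Theorem 3.2, give the claim for large $n$.

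**(c)** Given an integer vector $h$, check whether it is a polymatroid. If it is not, it lies outside $\overline{\Gamma_D^*}$. If it is, then $g=\Phi h$ is a profile. By (B.2) and Theorem 3.8(c), the proposed algorithm would decide whether $h\in\overline{\Gamma_D^*}$. This contradicts the third result. ∎

## Appendix C: Proofs for the Extensions

### C.1 Proof of Proposition 4.1

Here $C$ depends only on $D$ and $\beta$, and may change between lines. Put $H^S=\bigcup_{J\supseteq S}H_J$, and let $g$ have no witness in $H^S$. For $J\supseteq S$, Lemma A.4 gives
$$
2^{-g(J)}(|H_J|+1)\le1+\beta\sum_{J'\supsetneq J}2^{-g(J')}(|H_{J'}|+1).
$$
Downward induction yields $|H_J|+1\le C2^{g(J)}\le C2^{g(\varnothing)}$. By Theorem 3.2,
$$
\delta(H^S)\le C/(|H^S|+1). \tag{C.1}
$$
Taking $S=\varnothing$ proves the first claim. By Lemma A.2, it also gives $a(H)\le C/n$.

For the second claim, work in a finite model, with $\sigma$ representing $V$ on nulls and $\infty$ elsewhere. Let $\psi(x)$ be the probability, given $\omega_t=x$, that the candidate is null and both count conditions hold. Put $A_\eta=\{\psi>\eta\}$ and $m_\eta=n\operatorname{vol}(A_\eta)$. We must show that
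$$
\int_0^1m_\eta\,d\eta\le r+Cb^{1/3}r^{2/3}.
$$

Fix $S\ne\varnothing$. Conditional on the $S$-coordinates of $\omega_t$, the scores of $t$ and $H^S$ follow another finite model. By (2), (C.1) and Markov's inequality, the set $A_\eta$ satisfies
$$
\max_xp_S(x)\le\frac{Cb}{\eta(|H_S|+1)}.
$$

Let $U$ count the units of $H_\varnothing$ in $A_\eta$. It is independent of $\omega_t$ and has mean $m_\eta$. By regularity,
$$
\operatorname{Var}U\le m_\eta\Big\{1+\sum_{S\ne\varnothing}\beta(|H_S|+1)\max_xp_S(x)\Big\}\le Cbm_\eta/\eta.
$$
If $A_\eta$ is nonempty, placing the candidate at its highest-scoring point shows that $\mathbb P(U<r)>\eta$. Chebyshev's inequality then gives $(m_\eta-r)_+^2\le Cbm_\eta/\eta^2$. With $\eta_0=\sqrt{b/r}$, it follows that
$$
m_\eta\le r+Cr\eta_0/\eta\qquad(\eta\ge\eta_0).
$$

For smaller $\eta$, keep each unit with probability $1/r$, as in Section A.2. A kept candidate in $A_\eta$ sets a record with probability greater than $\eta(1-1/r)^{2r-2}\ge\eta e^{-2}$. The kept points of $A_\eta$ have volume $\operatorname{vol}(A_\eta)/r$. Hence (A.1) gives $m_\eta\le Cr\log^{D+1}(2/\eta)$.

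Integrating the two bounds gives
$$
\int_0^1m_\eta\,d\eta\le r+Cr\eta_0\log^{D+1}(2/\eta_0)\le r+Cr\eta_0^{2/3},
$$
as required. ∎

### C.2 Proof of Proposition 4.2

**(a)** Every non-null candidate has $M_t(H)=0$, and hence $E_t=N/C_{\mathrm{Sh}}$. All of them are selected once their number is at least $C_{\mathrm{Sh}}T/(\alpha N)$. This threshold is $o(\pi T)$, while their number is $(1+o_P(1))\pi T$.

**(b)** Only the class $H_\varnothing$ can be nonempty. The chain case of Section B.2 gives an evasive set of volume at least $c_D/N$, for some $c_D>0$. Since $\pi N\to0$, we can apply Lemma A.1 with $k\to\infty$ slowly enough that the thinned set has volume at least $\pi$. The calibration sample misses it with probability at least $2^{-1/k}\to1$.

Mark the units that fall in this set, and delete marks independently so that each unit is marked with probability exactly $\pi$. Let $X_i$ indicate a mark. The candidates' marks are i.i.d., because they share no levels.

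Consider the separated law with $Y_i=X_i$, and the all-null law with $Y_i=0$. Both satisfy Assumption 1. Their observed data coincide whenever no calibration unit is marked, which has probability $1-o(1)$. Under the all-null law, the FDR equals $\mathbb P(\mathcal R_T\ne\varnothing)$, so this probability is at most $\alpha$. Under the separated law it is therefore at most $\alpha+o(1)$. ∎
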